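\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The worst-case speedup of the block sampling\\ Kaczmarz-Motzkin methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two block sampling Kaczmarz-Motzkin methods of Zhang and Li enforce many greedily chosen equations at once. We determine how much these blocks are guaranteed to gain over a single equation. The second method projects onto the most violated rows of $\eta$ disjoint samples of size $\beta$. Its worst-case speedup is $\eta^{1/\beta}$ up to absolute constants. Thus replacing each row of a uniform block by the better of two rows lowers the speedup from $\eta$ to $\sqrt\eta$. For unequal sample sizes $\beta_j$ the speedup is $1/u$, where $\sum_j u^{\beta_j}=1$. The convergence bound holds for every consistent system. The matching lower bound holds over any number of iterations, for condition numbers between a multiple of $\eta$ and an exponential in $\eta u$. The first method keeps all rows above a sampled threshold. On tall systems with squared scaled condition number $\kappa$, its worst-case halving time has order $\min\{\kappa,\binom{2\beta}{\beta}\}$, where the second term comes from finite termination.
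\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
be a consistent linear system. The Kaczmarz method \cite{Kac} solves it by projecting onto one equation at a time. The equation can be drawn at random \cite{SV}, or it can be the most violated one, as in the Motzkin method \cite{MS}. The sampling Kaczmarz-Motzkin (SKM) method \cite{DHN,HM} takes the most violated of $\beta$ random equations. If the rows have unit norm, all three rules multiply the mean squared error by at most $1-1/\kappa$ per step, where $\kappa=\|A\|_F^2\|A^\dagger\|_2^2$. Here greed costs nothing in the guarantee, and it often helps in practice.

Zhang and Li \cite{ZL} introduced two block versions of SKM. The BSKM1 method uses the largest residual of one sample as a threshold for all other rows. The BSKM2 method draws $\eta$ disjoint samples and takes the most violated row of each. From a given point, a step of either method is at least as good as an SKM step. How much better it must be is not settled by the bounds in \cite{ZL}, nor by those for the later RB-SKM method \cite{ZL2}. Those bounds divide by the squared spectral norm of a selected block, which depends on the iterate and can be as large as the block size.

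More is known for blocks that ignore the residual. Row pavings \cite{NT} and extrapolated averaging \cite{Nec} give speedups up to about the stable rank of $A$. Speedups at least linear in the block size are known for Gaussian sketches \cite{DR}, after a randomized Hadamard transform \cite{DY}, and for uniform blocks of Gaussian data \cite{GHL}. Xie and Yang \cite{XY} treat all static sampling rules and leave greedy rules for future work.

We ask what speedup the two rules of \cite{ZL} guarantee when only $\kappa$ is known. For BSKM2 with $\eta$ samples of size $\beta\ge2$, let $W_k$ be the worst relative mean squared error after $k$ steps over all systems with $\kappa\le K$. We prove that
\begin{equation}\label{main}
\Big(1-\frac{210\,\eta^{1/\beta}}{K}\Big)^k\le W_k\le\Big(1-\frac{\eta^{1/\beta}}{21K}\Big)^k\qquad\text{for all }k\ge0,
\end{equation}
provided $8\eta\le K\le\exp(\eta^{1-1/\beta}/80)$. So, for fixed $\beta$, the guarantee improves with the block size however coherent the rows are. On the other hand, BSKM2 can need of order $\eta^{1-1/\beta}$ times as many iterations as uniform blocks of the same size. The reason is that the rows in the lowest fraction $u$ of the residual ranking win only about $\eta u^\beta$ samples. A fraction $\eta^{-1/\beta}$ of the system is therefore almost invisible. We show that no larger fraction can be hidden, and that the rows needed for fast progress can be hidden at every iteration.

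For BSKM1 on tall systems, we prove that the worst-case number of steps needed to halve the mean squared error has order $\min\{K,\binom{2\beta}{\beta}\}$. To our knowledge, neither inequality in \eqref{main}, nor this result, was known.

Section~\ref{sec2} fixes the notation and proves three lemmas. Section~\ref{sec3} treats BSKM1. Section~\ref{sec4} treats BSKM2 and can be read independently of Section~\ref{sec3}.

\section{Notation and preliminaries}\label{sec2}
We write $a_i^T$ for the $i$-th row of $A$, $A_{\mathcal I}$ for a row submatrix, $\mathrm R(A^T)$ for the row space, $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. Multiplying \eqref{sys} by a nonzero scalar changes neither method, so we assume $\max_i\|a_i\|=1$. With $\lambda_{\min}$ and $\lambda_{\max}$ the extreme positive eigenvalues of $A^TA$, put
\[
\kappa=\kappa(A)=m/\lambda_{\min},\qquad \rho=\rho(A)=m/\lambda_{\max}.
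\]
For unit rows these are the squared scaled condition number and the stable rank.

Arithmetic is exact throughout. We take $x_0\in\mathrm R(A^T)$ and set $x_\star=A^\dagger b$ and $e_k=x_k-x_\star\in\mathrm R(A^T)$. The \emph{residual} of row $i$ is $|b_i-a_i^Tx_k|=|a_i^Te_k|$. A step with block $\mathcal I$ gives $e_{k+1}=Q_{\mathcal I}e_k$, where $Q_{\mathcal I}=I-A_{\mathcal I}^\dagger A_{\mathcal I}$ is the orthogonal projector onto the null space of $A_{\mathcal I}$. Since $\|Q_{\mathcal I}e_k\|\le\|e_k-v\|$ for every $v\in\mathrm R(A_{\mathcal I}^T)$,
\begin{equation}\label{dual}
\|e_k\|^2-\|e_{k+1}\|^2\ge 2e_k^Tv-\|v\|^2\qquad\text{for all }v\in\mathrm R(A_{\mathcal I}^T).
\end{equation}
Taking $v=(a_i^Te_k)a_i$ gives
\begin{equation}\label{onerow}
\|e_k\|^2-\|e_{k+1}\|^2\ge\max_{i\in\mathcal I}(a_i^Te_k)^2.
\end{equation}

If $Y$ counts the marked items among $d$ draws without replacement and $\mu=\E Y$, then the binomial tail bounds remain valid \cite[Theorems 1 and 4]{Hoe}:
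\begin{equation}\label{tail}
\Prob(Y\le\mu/2)\le\exp(-\mu/8),\qquad \Prob(Y\ge\mu+td)\le\exp(-2dt^2)\quad(t\ge0).
\end{equation}

For a random vector $v$, let $\Var v=\E\|v-\E v\|^2$. The first lemma is a variance analogue of the inequality of Carlen, Lieb and Loss for random permutations \cite{CLL}, and the proof is their heat flow argument.

\begin{lemma}\label{lemvar}
Let $(\tau_1,\dots,\tau_\eta)$ be uniform among the tuples of disjoint subsets of $[m]$ with prescribed sizes. For any $\R^n$-valued functions $f_j$,
\[
\Var\sum_j f_j(\tau_j)\le2\sum_j\Var f_j(\tau_j).
\]
\end{lemma}

\begin{proof}
The transpositions $\sigma$ of $[m]$ act on these tuples and generate a transitive action. For a function $f$ of the tuple, put $\mathcal Lf=\sum_\sigma(f\circ\sigma-f)$ and $P_t=\exp(t\mathcal L)$. The operator $\mathcal L$ is symmetric and negative semidefinite, and its kernel consists of the constants. Hence $P_tf\to\E f$, and integrating the derivative of $\E\|P_tf\|^2$ gives
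\[
\Var f=\int_0^\infty\sum_\sigma\E\|(P_tf)\circ\sigma-P_tf\|^2\,dt .
\]
Each $P_tf_j$ depends only on $\tau_j$, and a transposition changes at most two of the sets $\tau_j$. So, for $f=\sum_jf_j$, the difference inside the norm is a sum of at most two nonzero terms. Now use $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$.
\end{proof}

The other two lemmas supply the parts of the slow system in Section~\ref{sec4}. For $D\ge1$, define the unit vectors
\[
\varphi(t)=D^{-1/2}(\cos t,\sin t,\dots,\cos Dt,\sin Dt)^T\in\R^{2D}.
\]

\begin{lemma}\label{lemtrig}
For $0\le r\le D$ and any real $s_1,\dots,s_r$, there is $z\in\R^{2D}$ with $\varphi(s_l)^Tz=1$ for all $l$ and $\|z\|^2\le8^r$.
\end{lemma}

\begin{proof}
For $r=0$ take $z=0$. Otherwise let $L=\lfloor D/r\rfloor\ge D/(2r)$ and
\[
\psi_l(t)=\frac1L\sum_{h=1}^L\exp(\mathrm ih(t-s_l)),\qquad
\psi=1-\prod_{l=1}^r(1-\psi_l)=\sum_{l=1}^r\psi_l\prod_{l'<l}(1-\psi_{l'}).
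\]
Then $\psi(s_l)=1$, and the frequencies of $\psi$ lie in $\{1,\dots,D\}$. For normalized measure on the circle, $|\psi_l|\le1$ and $\|\psi_l\|_{L^2}=L^{-1/2}$, so $\|\psi\|_{L^2}\le2^rL^{-1/2}$. Write $\operatorname{Re}\psi(t)=\varphi(t)^Tz$. By Parseval's identity, $\|z\|^2=D\|\psi\|_{L^2}^2\le2r4^r\le8^r$.
\end{proof}

\begin{lemma}\label{lemframe}
Let $N=\eta+1$, let $m_0>2N$, and let $\zeta\in\R^N$ be a unit vector. There are unit vectors $f_1,\dots,f_{m_0}\in\R^N$ such that
\begin{itemize}
\item[(a)] the eigenvalues of $\sum_if_if_i^T$ lie between $m_0/(2N)$ and $2m_0/N$;
\item[(b)] any $N$ of the $f_i$ are linearly independent;
\item[(c)] no finite product of orthogonal projectors, each onto the orthogonal complement of at most $\eta$ of the $f_i$, maps $\zeta$ to zero.
\end{itemize}
\end{lemma}

\begin{proof}
Write $f_i=g_i/\|g_i\|$ with $g=(g_i)\in(\R^N)^{m_0}$. Property (a) holds near the tuple that repeats the coordinate vectors as evenly as possible. Property (b) holds for almost every $g$.

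For a fixed sequence of index sets, the image of $\zeta$ in (c) is a rational function of $g$ whose denominator is a product of Gram determinants. Choose all $g_i$ in the $\eta$-dimensional space $\zeta^\perp$, with any $\eta$ of them independent. There the denominator is nonzero and the image is $\zeta$. So the function vanishes only on a null set. There are countably many sequences, and hence (c) also holds for almost every $g$.
\end{proof}

\section{The worst case of the first block method}\label{sec3}
Algorithm~\ref{alg1} recalls the BSKM1 method. In this section $B=\binom{2\beta}{\beta}$.

\begin{algorithm}[ht]
\caption{One step of the BSKM1 method \cite{ZL}}\label{alg1}
\begin{algorithmic}[1]
\STATE Draw a uniformly random set $\tau_k\subset[m]$ of size $\beta$.
\STATE Let $t_k$ be a row of $\tau_k$ with the largest residual.
\STATE Put $\mathcal I_k=\{t_k\}\cup\{i\notin\tau_k:\ |b_i-a_i^Tx_k|\ge|b_{t_k}-a_{t_k}^Tx_k|\}$.
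\STATE Put $x_{k+1}=x_k+A_{\mathcal I_k}^\dagger(b_{\mathcal I_k}-A_{\mathcal I_k}x_k)$.
\end{algorithmic}
\end{algorithm}

We first show that on tall systems the iteration count is bounded independently of the matrix.

\begin{theorem}\label{thm1}
If $m\ge2\beta(\beta+2n)$, then BSKM1 reaches $x_\star$ exactly after at most $4B$ steps on average, and
\[
\E\|e_k\|^2\le\Big(1-\frac1\kappa\Big)^k\Big(1-\frac1{2B}\Big)^{\lfloor k/2\rfloor}\|e_0\|^2 .
\]
\end{theorem}

\begin{proof}
Every block contains a row of largest residual. By \eqref{onerow}, the squared error drops by at least $\|Ae_k\|^2/m\ge\|e_k\|^2/\kappa$ in every step. It remains to show that, given the past up to $x_k$, we have $x_{k+2}=x_\star$ with probability at least $1/(2B)$.

Fix a set $\mathcal C$ of at most $n$ rows spanning $\mathrm R(A^T)$. With probability at least $1-(\beta^2+2\beta n)/m\ge1/2$, the sets $\mathcal C$, $\tau_k$ and $\tau_{k+1}$ are pairwise disjoint. Order the rows by decreasing residual at $x_k$, breaking ties by index. Given disjointness and the union $\tau_k\cup\tau_{k+1}$, the set $\tau_{k+1}$ is the first half of that union with probability $1/B$.

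In that case $\tau_{k+1}\subset\mathcal I_k$, so all rows of $\tau_{k+1}$ have zero residual at $x_{k+1}$. The next threshold is zero, and $\mathcal I_{k+1}\supset[m]\setminus\tau_{k+1}\supset\mathcal C$. Thus $x_{k+2}=x_\star$.
\end{proof}

Both time scales in Theorem~\ref{thm1} are necessary.

\begin{theorem}\label{thm2}
Let $\beta\ge2$ and $K\ge16$. There are systems with unit rows, $n\le\beta$, arbitrarily large $m$ and $\kappa(A)\le K$, and a point $x_0\ne x_\star$, for which BSKM1 satisfies
\[
\E\|e_k\|^2\ge\Big(1-\frac{120\,k}{\min\{K,B\}}\Big)\|e_0\|^2\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
Take $n=\beta$ if $K\ge8\beta$, and $n=2$ otherwise. Then $n\le\beta$ and $K\ge8n$. The matrix will consist of $m/n$ copies of each of $n$ unit vectors $c_1,\dots,c_n\in\R^n$, called types. We identify a block with its set of types.

\emph{The types.} Start from $c_i=(s_i,\theta)$, where $\theta^2=2/K$ and the $s_i\in\R^{n-1}$ are the vertices of a centered regular simplex with $\|s_i\|^2=1-\theta^2$. The Gram matrix of the $s_i$ is $\omega(I-\mathbf1\mathbf1^T/n)$, where $\omega=(1-\theta^2)n/(n-1)\ge1$. That of the $c_i$ has eigenvalues $\omega$ and $n\theta^2\le1/4$, so $\kappa(A)=K/2$. For a nonempty proper subset $\mathcal I\subset[n]$ of size $h$, let $z_{\mathcal I}$ be the least-norm solution of $s_i^Tz=1$, $i\in\mathcal I$. Then
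\[
\|z_{\mathcal I}\|^2=\frac{hn}{\omega(n-h)}\le h(h+1)\le2h^2 .
\]
Any nearby tuple of unit vectors also has the form $(s_i,\theta)$, with a slightly different $\theta$, after a small rotation. Indeed, take as last axis the unit vector that has equal positive inner products with all $c_i$. By continuity, all sufficiently close tuples satisfy
\begin{equation}\label{near}
\kappa(A)\le K,\qquad \theta^2\|z_{\mathcal I}\|^2\le5|\mathcal I|^2/K .
\end{equation}

\emph{Removing ties.} Call a sequence $\mathcal I_0,\dots,\mathcal I_{j-1}$ of nonempty proper subsets of $[n]$ admissible if consecutive sets are disjoint. We claim that almost every tuple of unit vectors satisfies
\begin{equation}\label{generic}
Q_{\mathcal I_0}\cdots Q_{\mathcal I_{j-1}}v\ne0
\end{equation}
for every admissible sequence and every $v$ of the form $c_i$ or $c_i\pm c_l$, with $i,l\notin\mathcal I_{j-1}$ and $i\ne l$. After clearing Gram determinants, the left side is analytic on a connected product of spheres. So it suffices to find one independent tuple for each such condition.

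At the unperturbed tuple, $c_i^Tc_l=-\gamma$ for $i\ne l$, with $0<\gamma<1/(n-1)$. Suppose $v=\sum_iv_ic_i$ has nonnegative coefficients, not all zero outside $\mathcal I$. Then $Q_{\mathcal I}$ keeps the coefficients outside $\mathcal I$ and replaces each one inside by
\[
\frac{\gamma\sum_{i\notin\mathcal I}v_i}{1-\gamma(|\mathcal I|-1)}>0 .
\]
The next set is disjoint from $\mathcal I$, so the argument repeats. This proves \eqref{generic} for $c_i$ and $c_i+c_l$. For $c_i-c_l$, use the same tuple with the sign of $c_l$ reversed. The claim follows.

Fix a tuple satisfying \eqref{near} and \eqref{generic}. For almost every unit vector $e_0$, the types then have nonzero and distinct residuals at the start, and so do the types outside the last block after any admissible sequence. Write $e_j=(f_j,y_j)\in\R^{n-1}\times\R$, and choose such an $e_0$ with $\|f_0\|^2\le1/K$.

\emph{The blocks.} At step $j$, order the types by decreasing residual, and let $h_j$ be the first position represented in $\tau_j$. The $h_j$ are independent and identically distributed, with
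\[
\Prob(h_j\ge h)\le\Big(1-\frac{h-1}n\Big)^\beta\le\exp(1-h)\quad(1\le h\le n).
\]
In particular $\E h_j^2<4$. Put $h_{-1}=1$, and let $\mathcal G$ be the event that $h_{j-1}+h_j\le n$ for $0\le j<k$. On $\mathcal G$, induction shows that block $j$ consists of exactly the first $h_j$ types and that the blocks form an admissible sequence.

Each $h_j$ is stochastically at most $1+n(1-V)$, where $V$ has density $\beta t^{\beta-1}$ on $[0,1]$. With an independent copy $V'$, the beta integral gives
\[
\Prob(h_{j-1}+h_j>n)\le\Prob(V+V'\le1+1/n)\le(1+1/n)^{2\beta}/B .
\]
If $K\ge8\beta$, this is below $8/B$. Otherwise it is at most $(2\beta+1)(9/16)^\beta\le4/\beta\le32/K$. Hence $\Prob(\mathcal G)\ge1-32k/\min\{K,B\}$.

\emph{The error.} Consider a step with a proper block $\mathcal I$. Let $z=z_{\mathcal I}$, and let $\Pi$ project onto $\spn\{s_i:i\in\mathcal I\}$. The null space of the block is $\{(f,y):\Pi f=-\theta yz\}$. Therefore $f_{j+1}=(I-\Pi)f_j-\theta y_{j+1}z$, and
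\[
\|f_{j+1}\|^2=\|f_j\|^2-\|\Pi f_j\|^2+\theta^2y_{j+1}^2\|z\|^2 .
\]
The point $((I-\Pi)f_j-\theta y_jz,\,y_j)$ also lies in that null space, so
\[
\|e_j\|^2-\|e_{j+1}\|^2\le\|\Pi f_j+\theta y_jz\|^2\le2\|\Pi f_j\|^2+2\theta^2y_j^2\|z\|^2 .
\]
Thus $\|e_j\|^2-2\|f_j\|^2$ drops by at most $4\theta^2\|z\|^2$, which is at most $20h_j^2/K$ on $\mathcal G$. It follows that
\[
\E\|e_k\|^2\ge(1-2/K)\Prob(\mathcal G)-80k/K ,
\]
which gives the result for $k\ge1$. The case $k=0$ is trivial.
\end{proof}

\begin{remark}
Over systems with $m\ge2\beta(\beta+2n)$ and $\kappa\le K$, the worst-case halving time thus has order $\min\{K,B\}$. For $K\le B$ this is the order guaranteed by a single row, although the mean block size is $(m+1)/(\beta+1)$ when the residuals are distinct. The terminating step in Theorem~\ref{thm1} solves almost the whole system, so it is no computational saving.
\end{remark}

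\section{The worst case of the second block method}\label{sec4}
Algorithm~\ref{alg2} recalls the BSKM2 method, with sample sizes $\beta_1,\dots,\beta_\eta\ge1$ and $M=\sum_j\beta_j\le m$. Ties are broken by any ordering of the rows that is fixed before the samples of that step are drawn. This covers both the smallest-index rule and random tie-breaking.

\begin{algorithm}[ht]
\caption{One step of the BSKM2 method \cite{ZL}}\label{alg2}
\begin{algorithmic}[1]
\STATE Draw disjoint sets $\tau_1,\dots,\tau_\eta\subset[m]$ of sizes $\beta_1,\dots,\beta_\eta$ uniformly at random.
\STATE For each $j$, let the winner $t_j$ be a row of $\tau_j$ with the largest residual.
\STATE Put $\mathcal J_k=\{t_1,\dots,t_\eta\}$.
\STATE Put $x_{k+1}=x_k+A_{\mathcal J_k}^\dagger(b_{\mathcal J_k}-A_{\mathcal J_k}x_k)$.
\end{algorithmic}
\end{algorithm}

The rate is governed by the unique $u\in(0,1]$ with
\begin{equation}\label{defu}
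u^{\beta_1}+\dots+u^{\beta_\eta}=1 .
\end{equation}
For equal sizes, $u=\eta^{-1/\beta}$. In general $1\le u\eta\le uM\le um$.

\begin{theorem}\label{thm3}
For every consistent system, the BSKM2 iterates satisfy
\[
\E\big[\|e_{k+1}\|^2\mid x_k\big]\le\left(1-\max\Big\{\frac1{2+20u\kappa},\ \frac{\eta}{(2+M/\rho)\kappa}\Big\}\right)\|e_k\|^2 .
\]
\end{theorem}

\begin{proof}
Fix $e=e_k$ and the tie-breaking order. Let $g=\|e\|^2-\E\|e_{k+1}\|^2$ and $\pi_i=\Prob(i\in\mathcal J_k)$. Put
\[
H=\frac12\sum_i\pi_ia_ia_i^T,\qquad y=(I+H)^{-1}e,\qquad d=Hy=e-y .
\]
The vector $v=\frac12\sum_j(a_{t_j}^Ty)a_{t_j}$ lies in the row space of the block and has mean $d$. By Lemma~\ref{lemvar},
\[
\Var v\le\frac12\sum_i\pi_i(a_i^Ty)^2=y^THy .
\]
Taking expectations in \eqref{dual}, we get
\begin{equation}\label{gain}
g\ge2e^Td-\|d\|^2-y^THy=\|d\|^2+y^THy=e^TH(I+H)^{-1}e .
\end{equation}

\emph{Few rows are neglected.} Let $\mathcal N=\{i:\pi_i<1/(6um)\}$. We claim that $|\mathcal N|<3um$. Otherwise, choose $S\subset\mathcal N$ of size $s=\lceil3um\rceil\le4um$, so that $\sum_{i\in S}\pi_i<2/3$. If $\beta_j\le s$, then
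\[
\Prob(t_j\in S)\ge\Prob(\tau_j\subset S)\ge\frac{s(s-1)\cdots(s-\beta_j+1)}{m^{\beta_j}}\ge\frac{(s!)^{\beta_j/s}}{m^{\beta_j}}\ge\Big(\frac s{3m}\Big)^{\beta_j}\ge u^{\beta_j}.
\]
At most $m/s\le1/(3u)$ samples have $\beta_j>s$, and each contributes at most $u$ to \eqref{defu}. Hence $\sum_{i\in S}\pi_i=\sum_j\Prob(t_j\in S)\ge2/3$, a contradiction.

\emph{Neglected rows have small residuals.} We next show that
\begin{equation}\label{negl}
\sum_{i\in\mathcal N}(a_i^Te)^2\le4um\,g .
\end{equation}
Assume $\mathcal N\ne\emptyset$ and put $\xi=M|\mathcal N|/m$. The union $U$ of the samples meets $\mathcal N$ with probability at least $1-\exp(-\xi)\ge\xi/(1+\xi)$. Given its size, $U\cap\mathcal N$ is a uniform subset of $\mathcal N$. The block contains a row of largest residual in $U$, so \eqref{onerow} gives
\[
g\ge\E\max_{i\in U}(a_i^Te)^2\ge\frac{\xi}{1+\xi}\cdot\frac1{|\mathcal N|}\sum_{i\in\mathcal N}(a_i^Te)^2 .
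\]
Since $|\mathcal N|(1+\xi)/\xi=|\mathcal N|+m/M\le4um$, this proves \eqref{negl}.

\emph{The first bound.} Use the definition of $\mathcal N$ for rows outside it, and $y=e-d$ for rows inside it. With \eqref{gain} and \eqref{negl},
\begin{align*}
\|Ay\|^2&\le6um\sum_i\pi_i(a_i^Ty)^2+2\sum_{i\in\mathcal N}(a_i^Te)^2+2|\mathcal N|\,\|d\|^2\\
&\le um\,\big(12\,y^THy+8g+6\|d\|^2\big)\le20um\,g .
\end{align*}
As $y\in\mathrm R(A^T)$, we obtain $\|y\|^2\le20u\kappa g$. Therefore
\[
\|e\|^2=\|y\|^2+2y^THy+\|d\|^2\le(20u\kappa+2)g .
\]

\emph{The second bound.} Since $\pi_i\le M/m$, we have $\|H\|\le M/(2\rho)$. Moreover,
\[
2e^THe=\sum_j\E\max_{i\in\tau_j}(a_i^Te)^2\ge\frac\eta m\|Ae\|^2\ge\frac\eta\kappa\|e\|^2 .
\]
By \eqref{gain}, $g\ge e^THe/(1+\|H\|)$, which completes the proof.
\end{proof}

\begin{remark}\label{rmkunif}
When every $\beta_j=1$, the block is uniform, $u=1/\eta$, and the factor is at most $1-1/(2+20\kappa/\eta)$. We use this case only as a benchmark. Matrices of the form $H(I+H)^{-1}$ are familiar surrogates for expected projections \cite{DR}, and related bounds for independent rows occur in ridge regression \cite{MR}. What greedy selection requires in addition is control of the rows in $\mathcal N$, some of which cannot be selected at all.
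\end{remark}

A bad single step would not show that Theorem~\ref{thm3} is sharp, because each projection changes the ranking of the residuals. The next theorem gives a system in which the bad ranking reproduces itself.

\begin{theorem}\label{thm4}
Let $0<w\le u$ and $8\eta\le K\le\exp(\eta w/80)$. For every sufficiently large $m$ there is a matrix $A\in\R^{m\times n}$ with unit rows, full column rank, $n\le2\eta$, $\kappa(A)\le K$ and $\rho(A)\ge1/w$ that has the following property. For every consistent $b$ and every $T\ge1$ there is $x_0\ne x_\star$ such that, under any tie-breaking rule, BSKM2 satisfies
\[
\E\|e_k\|^2\ge\Big(1-\frac{210}{wK}\Big)^k\|e_0\|^2\qquad\text{for }0\le k\le T .
\]
\end{theorem}

\begin{proof}
The hypotheses give $\eta w>160$ and $wK>1280$. Define $D$, $\ell$ and $\theta\in(0,\pi/2)$ by
\[
D=\lfloor\eta w/60\rfloor,\qquad \ell=\lceil wm/8\rceil,\qquad \cos\theta=1-\frac{16}{wK}.
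\]
Take $m$ so large that $\ell+2D+\eta\le wm/7$, $\ell-2D\ge wm/10$ and $m_0:=m-2\ell>2(\eta+1)$.

\emph{The matrix.} Write $\R^n=(\R^2\oplus\mathcal W_1\oplus\mathcal W_2)\oplus\R^{\eta+1}$, where each $\mathcal W_\nu$ is a copy of $\R^{2D}$ with its own curve $\varphi_\nu$. Then $n=4D+\eta+3\le2\eta$. We call the space in parentheses the main space and $\R^{\eta+1}$ the auxiliary space. Let $p_1,p_2\in\R^2$ be unit vectors at angle $\theta$, and let $q_\nu$ be $p_\nu$ rotated by $\pi/2$. Thus $q_1^Tq_2=\cos\theta$ and $|q_1^Tp_2|=|q_2^Tp_1|=\sin\theta$. The rows of $A$ are the two families
\[
S_\nu=\Big\{\tfrac1{\sqrt2}\big(p_\nu+\varphi_\nu(2\pi l/\ell)\big):\ 1\le l\le\ell\Big\},\qquad\nu=1,2,
\]
and the $m_0$ vectors of Lemma~\ref{lemframe} in the auxiliary space. A nonzero trigonometric polynomial of degree at most $D$ has at most $2D$ zeros in a period. So any $2D+1$ rows of $S_\nu$ span $\mathcal V_\nu=\spn\{p_\nu\}\oplus\mathcal W_\nu$.

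Since $\ell>2D$, discrete Fourier orthogonality shows that the eigenvalues of $A^TA$ on the main space are $\ell(1\pm\cos\theta)/2$ and $\ell/(4D)$. They are at most $\ell\le wm$, and
\[
\frac{\ell(1-\cos\theta)}2\ge\frac mK,\qquad\frac\ell{4D}\ge\frac m\eta .
\]
As $m_0\ge m/2$, the eigenvalues on the auxiliary space lie between $m/(8\eta)$ and $2m/\eta\le wm$. Hence $\kappa(A)\le K$ and $\rho(A)\ge1/w$.

\emph{The initial point.} Every projection acts separately on the main and auxiliary spaces. Only finitely many main vectors can be reached from $q_1$ by at most $T$ block projections. Let $\varepsilon_0>0$ be the smallest nonzero residual of a row of $S_1\cup S_2$ at any of them. Take $e_0=q_1+\varepsilon\zeta$, with $0<\varepsilon<\varepsilon_0$ and $\zeta$ as in Lemma~\ref{lemframe}. Up to time $T$, every auxiliary residual is then smaller than every nonzero main residual. By parts (b) and (c) of that lemma, at most $\eta$ auxiliary residuals vanish at any time.

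\emph{The selected block.} Suppose that, at some step $k<T$, the main part of the error is
\begin{equation}\label{state}
\alpha q_1+z,\qquad\alpha>0,\quad z\in\mathcal W_2 .
\end{equation}
All residuals on $S_1$ vanish. Those on $S_2$ are moduli of a trigonometric polynomial with constant term $\pm\alpha\sin\theta/\sqrt2$, so at most $2D$ of them vanish. Let $Z$ be the set of all rows with zero residual, and let $S^+=S_2\setminus Z$. Then $|Z|\le wm/7$ and $|S^+|\ge wm/10$. Each row of $S^+$ has a larger residual than each row outside $S^+$.

Let $X$ count the samples contained in $Z$, and let $Y$ count those that meet $S^+$. The block has at most $X$ rows of $S_1$. Since the samples are disjoint, it has at least $Y$ distinct rows of $S_2$.

For $F\subset[\eta]$, all samples indexed by $F$ lie in $Z$ with probability at most $\prod_{j\in F}(w/7)^{\beta_j}$. Expanding $8^X=\prod_j(1+7\cdot\mathbf 1_{\{\tau_j\subset Z\}})$ and using $w\le u$, we find
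\begin{equation}\label{mgf}
\E\,8^X\le\prod_j\big(1+7(w/7)^{\beta_j}\big)\le\exp\Big(\sum_jw^{\beta_j}\Big)\le\exp(1)<2.72 .
\end{equation}
Markov's inequality gives $\Prob(X>D)\le2.72\cdot8^{-\eta w/60}\le2.72\exp(-\eta w/80)$.

Next, generate the samples by cutting a random permutation of $[m]$ into pieces. Their first elements are $\eta$ draws without replacement, and $Y$ is at least the number of these that lie in $S^+$. That number has mean at least $\eta w/10$, while $2D<\eta w/20$. So \eqref{tail} gives $\Prob(Y\le2D)\le\exp(-\eta w/80)$. The event $\mathcal G=\{X\le D,\ Y\ge2D+1\}$ therefore satisfies
\begin{equation}\label{good}
\Prob(\mathcal G)\ge1-3.72/K .
\end{equation}

\emph{The projection.} On $\mathcal G$, the selected rows of $S_2$ span $\mathcal V_2$. Let $s_1,\dots,s_r$ be the curve parameters of the selected rows of $S_1$, so that $r\le X\le D$. Within the main space, the null space of the block is
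\[
\mathcal F=\big\{cq_2+z':\ c\in\R,\ z'\in\mathcal W_1,\ c\,q_2^Tp_1+\varphi_1(s_l)^Tz'=0\text{ for all }l\big\}\subset\mathcal V_2^\perp .
\]
The projection of \eqref{state} onto $\mathcal V_2^\perp$ is $\alpha\cos\theta\,q_2$. So the new main error is $\alpha\cos\theta\,P_{\mathcal F}q_2$, where $P_{\mathcal F}$ projects onto $\mathcal F$. Its coordinate along $q_2$ is $\alpha'=\alpha\cos\theta\,\|P_{\mathcal F}q_2\|^2$.

Let $z_*\in\mathcal W_1$ be given by Lemma~\ref{lemtrig}. Then $v=q_2-(q_2^Tp_1)z_*$ lies in $\mathcal F$, and
\[
\|P_{\mathcal F}q_2\|^2\ge\frac{(q_2^Tv)^2}{\|v\|^2}\ge\frac1{1+8^X\sin^2\theta}.
\]
Hence $\alpha'>0$, and the new main error again has the form \eqref{state}, with the indices $1$ and $2$ exchanged. Moreover,
\begin{equation}\label{ratio}
\Big(\frac{\alpha'}\alpha\Big)^2\ge\frac{\cos^2\theta}{(1+8^X\sin^2\theta)^2}\ge1-(1+2\cdot8^X)\sin^2\theta .
\end{equation}
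Since $\sin^2\theta\le32/(wK)$, the estimates \eqref{mgf}--\eqref{ratio} give, conditionally on the past,
\[
\E\big[(\alpha')^2\mathbf 1_{\mathcal G}\big]\ge\Big(1-\frac{3.72}K-\frac{6.44\cdot32}{wK}\Big)\alpha^2\ge\Big(1-\frac{209.8}{wK}\Big)\alpha^2 .
\]

\emph{Iteration.} The initial main error has the form \eqref{state} with $\alpha=1$. Restrict to the event that $\mathcal G$ occurs in each of the first $k$ steps and condition successively. This gives $\E\|e_k\|^2\ge(1-209.8/(wK))^k$ for $k\le T$. Finally $\|e_0\|^2=1+\varepsilon^2$, and we choose $\varepsilon$ so small that $(1+\varepsilon^2)(1-210/(wK))\le1-209.8/(wK)$.
\end{proof}

\begin{corollary}\label{cor}
Let $8\eta\le K\le\exp(\eta u/80)$. Let $W_k$ be the supremum of $\E\|e_k\|^2/\|e_0\|^2$ for BSKM2 over all consistent systems with $m\ge M$ and $\kappa(A)\le K$, and all $x_0\in\mathrm R(A^T)\setminus\{x_\star\}$. Then
\[
\Big(1-\frac{210}{uK}\Big)^k\le W_k\le\Big(1-\frac1{21uK}\Big)^k\qquad\text{for all }k\ge0 .
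\]
For equal sample sizes this is \eqref{main}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm4} with $w=u$, and Theorem~\ref{thm3} with $uK\ge8u\eta\ge8$.
\end{proof}

\begin{remark}
For equal sizes $\beta\ge2$ and large $\eta$, the corollary covers every $K\ge8\eta$ that is bounded by a fixed power of $\eta$. By Remark~\ref{rmkunif}, uniform blocks have factor at most $1-\eta/(21K)$ on the same systems. They inspect $\beta$ times fewer rows per step and are faster by a factor of order at least $\eta^{1-1/\beta}$. Once $\beta\ge\log\eta$, the worst-case speedup of BSKM2 is bounded by a constant.
\end{remark}

\begin{remark}
The two theorems also determine the effect of the stable rank. Take equal sizes, restrict to systems with $\rho\ge R\ge1$, and put $s=\max\{\eta^{1/\beta},R\}$. Suppose $8\eta\le K\le\exp(\eta/(80s))$. Theorem~\ref{thm4} with $w=1/s$ and the two bounds of Theorem~\ref{thm3} place the worst relative error between
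\[
\Big(1-\frac{210\,s}K\Big)^k\qquad\text{and}\qquad\Big(1-\frac s{\max\{21,\beta+2\}K}\Big)^k .
\]
For fixed $\beta$, the speedup on this class thus has order $\max\{\eta^{1/\beta},R\}$. If instead $\rho\ge\eta\beta$, then Theorem~\ref{thm3} gives the linear speedup $\eta/3$.
\end{remark}

\begin{remark}
The same construction applies to the RB-SKM method \cite{ZL2} when it keeps the $\eta$ largest residuals of one sample of at least $2\eta$ rows. Take $w=1$. The block contains no row of $S_1$ unless more than half of the sample lies in $Z$, which by \eqref{tail} has probability at most $\exp(-\eta/2)$. It contains at least $2D+1$ rows of $S_2$, except with probability at most $\exp(-\eta/80)$. The rest of the proof applies with $X=0$. Hence this method has a bounded worst-case speedup for $8\eta\le K\le\exp(\eta/80)$.
\end{remark}

\begin{remark}
The BSKM2 estimate in the arXiv version of \cite{ZL} contains the factor $\lambda_{\min}(A_\tau^TA_\tau)$ for a single sample $\tau$. If this denotes the smallest positive eigenvalue, the last step of that proof needs $e_k\in\mathrm R(A_\tau^T)$. In general the eigenvalue must be taken on all of $\mathrm R(A^T)$, where it is zero whenever $|\tau|<\operatorname{rank}A$. Read in this way, the estimate is consistent with Theorem~\ref{thm4}.
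\end{remark}

\begin{remark}
Theorem~\ref{thm4} has two limitations. First, it compares very small residuals with exact zeros, and $x_0$ depends on $T$ through $\varepsilon$. Under the smallest-index rule this dependence disappears: list the auxiliary rows first, take $\varepsilon=0$, and let $Z$ contain only the main rows of zero residual. We make no claim about floating-point runs.

Second, $K$ is restricted to a range. For a single step the upper restriction is unnecessary. If $K\ge32\eta/u$, use the construction with $w=u$ and $D=\eta$, which still has $\kappa(A)\le K$. Then $X\le D$ always, and the null space of the block always contains $\mathcal F$. So \eqref{mgf} and \eqref{ratio} give $\E\|e_1\|^2\ge(1-210/(uK))\|e_0\|^2$ for small $\varepsilon$. We do not know whether the speedup over many steps remains of order $1/u$ when $K\to\infty$ with the sample sizes fixed.
\end{remark}

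\end{document}
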